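# On the Separation between Mutual Learning and Learning by Listening in Tree Parity Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Two tree parity machines trained on each other's outputs quickly reach identical weights, while a third machine trained on the same conversation does not. This effect was reported in 2002 and is the basis of neural key exchange, but its support has come from simulations and mean-field approximations. In this work, we prove it for the discrete learning rules. Consider machines with $K$ hidden units, $N$ inputs per unit and integer weights bounded by $L$, where $N\ge L^{2+\gamma}$. We show that mutual learning synchronizes in $\Theta(L^2\log N)$ rounds when $K\in\{2,3\}$, whereas a listener using the same rule needs $\exp(\Theta(L^2))$ rounds. The latter bound also holds for a geometric listener following a synchronized pair. When $K\ge4$, mutual learning itself needs $\exp(\Theta(L^2))$ rounds. Our analysis combines an explicit potential for two clipped random walks with a variance lower bound. Together, they locate the transition at $4(K-1)=\pi^2$.

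## 1 Introduction

A learner can behave very differently when its teacher is also learning from it [1]. The tree parity machine is a well-known example. Kanter, Kinzel and Kanter [2] observed that two such networks synchronize by exchanging one output bit per round. A third network sees every input and output, yet falls behind. They proposed using the common weights as a key, which led to a long line of attacks and refinements [3, 4, 10, 11].

This literature rests on three claims about the weight range $L$ [4, 8, 9]. First, mutual learning with at most three hidden units takes a number of rounds proportional to $L^2$. Second, learning by listening takes exponentially many rounds. Third, the advantage of mutual learning disappears with four or more hidden units. To our knowledge, none of these claims has been proved. The difficulty is that equal outputs do not imply equal hidden signs. Some updates therefore push the networks apart, and near synchronization their effect has the same order as that of the helpful updates. The outcome depends on the constants.

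We prove the three claims for wide machines, under the Hebbian, anti-Hebbian and random-walk rules. Our contributions are the following.

- We establish a *sharp transition in the number of hidden units*. The synchronization time is $\Theta(L^2\log N)$ for $K\in\{2,3\}$ and $\exp(\Theta(L^2))$ for $K\ge4$.
- We prove an *exponential separation between mutual learning and listening*. A listener with the same architecture and rule, present from the first round, needs $\exp(\Theta(L^2))$ rounds. So does the geometric listener of [3] when it follows a synchronized pair.
- We show that the slow cases fail even at *approximate learning*. The prediction error stays above a constant for exponentially many rounds.

## 2 Related Work

**Dynamics of Neural Synchronization.** Rosen-Zvi et al. [5, 6] derived large-$N$ equations for the joint distribution of two machines' weights. Klimov, Mityagin and Shamir [3] explained synchronization through the coalescence of bounded random walks. Ruttor, Reents and Kinzel [7] analyzed walks that always move together and obtained the $L^2\log N$ scale. Their model omits the updates that push the machines apart.

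The closest work is that of Ruttor, Kinzel and Kanter [8], developed further in [9]. They computed the probabilities of attractive and repulsive steps and modeled the overlap as a one-dimensional random walk. Together with simulations, this led them to the distinction between $K\le3$ and $K>3$, and to the prediction that a listener succeeds only through rare fluctuations. We use their classification of steps and their formulas for the step probabilities. The overlap is not a Markov process, however, so our proof works with the full weight vectors.

**Stronger Listeners.** The geometric listener [3] corrects its least confident hidden unit. Majority and genetic attacks [3, 10, 11] maintain populations of networks. Their dependence on $L$ has mainly been studied numerically. We consider single listeners.

## 3 Problem Setting

**Notation.** Let $\ell=2L+1$ and $\nu=(\log N)/\sqrt N$. We write $\mathrm{av}[F]=N^{-1}\sum_{j=1}^NF_j$ for an average over the coordinates of one hidden unit. The positive constants $c,C$ do not depend on $L$ or $N$ and may change between lines.

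**Data Model.** Each round draws independent uniform inputs $\mathbf x_1,\dots,\mathbf x_K\in\{\pm1\}^N$, shared by all machines. Machine $X$ has weights $\mathbf w_i^X\in\{-L,\dots,L\}^N$ and computes
$$
h_i^X=\langle\mathbf w_i^X,\mathbf x_i\rangle,\qquad \sigma_i^X=\operatorname{sign}(h_i^X),\qquad \tau^X=\prod_{i=1}^K\sigma_i^X,
$$
where $\operatorname{sign}(0)=-1$. Unless stated otherwise, all initial weights are independent and uniform.

### 3.1 Mutual Learning

The partners $A$ and $B$ announce their outputs. A round is *active* if $\tau^A=\tau^B$. In an active round, each partner $X$ *moves* every unit with $\sigma_i^X=\tau^A$:
$$
\mathbf w_i^X\leftarrow\operatorname{clip}_{[-L,L]}(\mathbf w_i^X+\zeta\mathbf x_i).
$$
Here $\zeta=\tau^A$ for the Hebbian rule, $\zeta=-\tau^A$ for the anti-Hebbian rule, and $\zeta=1$ for the random-walk rule. No other weights change. Let $T_{\rm sync}$ be the first time that $\mathbf w^A=\mathbf w^B$. The weights stay equal from then on.

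### 3.2 Learning by Listening

A third machine $E$ sees the inputs and both outputs, and updates only in active rounds. The *simple listener* moves every unit with $\sigma_i^E=\tau^A$. The *geometric listener* does the same after one correction: if $\tau^E\ne\tau^A$, it first reverses the hidden sign with the smallest $|h_i^E|$, breaking ties by index. Let $T_{\rm learn}$ be the first time that $\mathbf w^E=\mathbf w^A$.

## 4 Main Results

The following results hold for each of the three learning rules.

**Assumption 4.1.** (1) $K\ge2$ and $\gamma>0$ are fixed, and $L\to\infty$. (2) $N\ge L^{2+\gamma}$. (3) $N\le e^L$.

Condition (1) is the limit in which the scaling claims are made. Condition (2) makes the width larger than the relaxation time $L^2$ of a weight. Condition (3) keeps $L^2\log N$ polynomial in $L$.

**Theorem 4.2 (Mutual Learning).** *Under Assumption 4.1, with probability $1-o(1)$:*

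1. *If $K\in\{2,3\}$, then $cL^2\log N\le T_{\rm sync}\le CL^2\log N$.*
2. *If $K\ge4$, then $e^{cL^2}\le T_{\rm sync}\le e^{CL^2}$.*

With at most three hidden units, the harmful updates thus cost only a constant factor in time. A fourth unit makes their cost exponential.

**Theorem 4.3 (Learning by Listening).** *Under Assumption 4.1, with probability $1-o(1)$ we have $e^{cL^2}\le T_{\rm learn}\le e^{CL^2}$ in each of the following cases:*

1. *$K\in\{2,3\}$, the three machines start independently, and $E$ is the simple listener.*
2. *$K\ge2$, the partners start from the same uniform weights, and $E$ is an independently initialized geometric listener.*

The listener receives all the information that the partners exchange. What it lacks is the ability to cancel a round by disagreeing. In all three exponential cases, we also prove that the two machines in question give different outputs on a fresh input with probability at least $c$, at every time up to $e^{cL^2}$.

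## 5 Proof Roadmap

For a given unit, let $\mathbf a,\mathbf b,\mathbf e$ be the weights of $A,B,E$ divided by $\ell$. A state is *$\delta$-regular* if, in every unit, $\mathrm{av}[a^2],\mathrm{av}[b^2],\mathrm{av}[e^2]$ are within $\delta$ of $1/12$, and $\mathrm{av}[ab],\mathrm{av}[ae],\mathrm{av}[be]\ge-\delta$.

The *schedule* of a unit records, for each round, which machines move it and the value of $\zeta$. Under a fixed schedule, the $N$ coordinates evolve independently. A window of $O(L^2)$ rounds has only $e^{o(N)}$ schedules, so concentration holds for all of them at once. This gives the following lemma.

**Lemma 5.1.** *For all constants $\delta,M>0$, with probability $1-o(1)$ the state is $\delta$-regular at every time $t\le e^{ML^2}$.*

For a pair of machines, say $(A,B)$, let $\pi\epsilon_i$ be the angle between their weights in unit $i$. Put
$$
s_i=1-\cos\pi\epsilon_i,\qquad d_j=|a_j-b_j|,\qquad D_i=\mathrm{av}[d^2],\qquad D=\sum_iD_i .
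$$
In a $\delta$-regular state with small $\delta$, the law of cosines gives
$$
(1-12\delta)\frac{s_i}6\le D_i\le\frac{s_i}6+O(\delta),\qquad \epsilon_i\le C\sqrt{D_i},\qquad\epsilon_i\le\frac12+O(\delta).\tag{1}
$$
A step of a unit is *attractive* if both machines move it, and *repulsive* if exactly one does.

The following informal calculation explains the threshold. Suppose there are $r\ll1$ repulsive steps per attractive step. Each leaves a discrepancy that lasts until the walk reaches a boundary, which takes $\ell^2/6$ moves on average. Hence $D_i\approx r/6$. If all $\epsilon_i$ equal a small $\epsilon$, mutual learning has $r\approx2(K-1)\epsilon^2$, while (1) gives $D_i\approx\pi^2\epsilon^2/12$. The discrepancy thus reproduces itself with factor $4(K-1)/\pi^2$.

### 5.1 Proof Sketch for Fast Synchronization

For integer weights $u,v$, let $n=|u-v|$, $P=L+1+\min(u,v)$ and $Q=L+1-\max(u,v)$. Define
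$$
f(n)=n^2+\frac{n^3-n}{2\ell},\qquad V(u,v)=f(n)PQ+\sum_{k=0}^{n-1}f(k)(\ell-k).\tag{2}
$$
The potential of a pair $(X,Y)$ is $\mathcal V=\ell^{-4}\sum_i\mathrm{av}[V(w_i^X,w_i^Y)]$. The quadratic part of $f$ captures the constant near synchronization. The cubic part controls states where a few coordinates carry most of the discrepancy.

**Lemma 5.2.** *There is $\delta_0>0$ such that the following hold in every $\delta_0$-regular state.*

1. *If $K\in\{2,3\}$, the pair $(A,B)$ satisfies $\mathbb E[\Delta\mathcal V]\le L^{-2}(-cD+C\nu^2)$.*
2. *Let $K\ge2$. Take the pair $(A,B)$, or the pair $(A,E)$ when $\mathbf w^A=\mathbf w^B$. Let $\mathcal N$ be the event that its two machines compute the same hidden signs. Then $\mathbb E[\Delta\mathcal V\,\mathbf 1_{\mathcal N}]\le-cD/L^2$.*

**First Stage: Contraction.** Part 1 brings the expected potential down to $O(\nu^2)$ in $O(L^2\log N)$ rounds.

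**Second Stage: Coalescence.** With high probability, the next $O(L^2\log N)$ rounds contain no repulsive step. Part 2 then removes all remaining differences. Appendix C gives the details.

### 5.2 Proof Sketch for the Exponential Cases

Fix a set $\mathcal M$ of at least two machines and a subset $\mathcal S\subseteq\mathcal M$. For a given unit, a round is:

- *marked* if exactly one machine of $\mathcal M$ moves, and it belongs to $\mathcal S$;
- *ordinary* if it is unmarked and some machine of $\mathcal M$ moves;
- *full* if all three machines move.

**Lemma 5.3.** *There are constants $C_*,r_0>0$ such that the following holds for every constant $r\in(0,r_0]$ and all large $L$. Suppose a fixed schedule has at least $C_*\ell^2$ full rounds, and each of its final segments satisfies*
$$
\#\text{marked}\ge r\big(\#\text{ordinary}-\ell^2/1000\big).\tag{3}
$$
*Run one coordinate under this schedule from any start. Then every combination $Z=\sum_{X\in\mathcal M}c_Xw^X/\ell$ of the final weights, with $|c_X|=1$ for $X\in\mathcal S$, satisfies $\mathbb EZ^2\ge0.16\,r$.*

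In each slow case, a small constant discrepancy generates enough marked rounds to sustain itself. Crossing this barrier requires a large deviation over $\Theta(L^2)$ rounds, which has probability $e^{-\Omega(L^2)}$. Conversely, forcing the hidden signs to agree until coalescence costs only a factor $e^{-O(L^2)}$ in probability. Appendix D proves both statements.

## 6 Conclusions

We determined the synchronization time of wide tree parity machines, up to constants in the fast case and up to constants in the exponent in the slow case. Mutual learning is fast exactly when there are at most three hidden units. In that range, it is exponentially faster than listening with the same rule. The threshold comes from comparing the rate of undetected double errors with the lifetime of a discrepancy between bounded weights.

# Appendix

## A Limitations and Broader Impact

Our results are asymptotic and do not cover $L$ of order $\sqrt N$ or larger. We analyze the geometric listener only against synchronized partners, and we do not analyze populations of listeners. The lower bounds concern specific learning rules, so they are not a proof that neural key exchange is secure.

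## B Preliminary Lemmas

We need a normal approximation that remains valid for nearly parallel weights. The proof uses Esseen's smoothing method [12].

**Lemma B.1.** *Let $\mathbf a,\mathbf b\in[-1/2,1/2]^N$ have squared norms at least $N/13$. For any intervals $I,J$, the probability of $\{\langle\mathbf a,\mathbf x\rangle\in I,\ \langle\mathbf b,\mathbf x\rangle\in J\}$ changes by $O(\nu)$ when the uniform sign vector $\mathbf x$ is replaced by a standard Gaussian vector.*

*Proof.* By the one-dimensional Berry–Esseen theorem, under either input law,
$$
\mathbb P\big(|\langle\mathbf a,\mathbf x\rangle-z|\le u\big)\le C(1+u)/\sqrt N\quad\text{for all }z\in\mathbb R,\ u\ge0,\tag{4}
$$
and likewise for $\mathbf b$. We may assume $I,J\subseteq[-N,N]$, at a cost of $e^{-cN}$. Add to each field an independent variable with a finite first absolute moment and a characteristic function supported on $[-1,1]$. By (4), this changes each probability by $O(N^{-1/2})$.

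For $|s|,|t|\le1$, let $z_j=sa_j+tb_j$ and $R=\sum_jz_j^2$. Since $|z_j|\le1$, we have $0\le\cos z_j\le e^{-z_j^2/2}$, with difference $O(z_j^4)$. Telescoping gives
$$
\Big|\prod_j\cos z_j-e^{-R/2}\Big|\le Ce^{-R/2}\sum_jz_j^4\le C(s^2+t^2)e^{-R/4}.
$$
The Fourier transforms of $\mathbf 1_I$ and $\mathbf 1_J$ are bounded by $m(s)=2\min(N,1/|s|)$. By Fourier inversion, the smoothed probabilities differ by at most
$$
C\iint_{[-1,1]^2}m(s)m(t)(s^2+t^2)e^{-R/4}\,ds\,dt .
$$
For the $t^2$ term, use $t^2m(t)\le2$, then $\int e^{-R/4}dt\le C/\|\mathbf b\|$, then $\int_{-1}^1m(s)\,ds\le C\log N$. The $s^2$ term is symmetric. ∎

In a regular state, the hidden signs of two machines in unit $i$ therefore satisfy
$$
\mathbb P(+,+),\ \mathbb P(-,-)=\frac{1-\epsilon_i}2+O(\nu),\qquad\mathbb P(+,-),\ \mathbb P(-,+)=\frac{\epsilon_i}2+O(\nu).\tag{5}
$$
Among three signs, either all agree or exactly two pairs differ. So all three agree with probability at least $1/4-O(\delta+\nu)$. Negating the input reverses all three signs unless a field vanishes. Hence, for small $\delta$, each of $(+,+,+)$ and $(-,-,-)$ has probability at least $1/9$. Different units have independent inputs. Thus all hidden signs are positive with probability at least $p_0=9^{-K}$, and the round is then full for every unit.

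**Lemma B.2.** *Fix constants $C_0,\xi>0$, a unit, and a window of $W\le C_0L^2$ rounds. Run every schedule from the state at the start of the window, using the actual inputs. With conditional probability at least $1-e^{-cN}$, for all schedules simultaneously, each of the six averages $\mathrm{av}[a^2],\mathrm{av}[ab],\dots$ ends within $\xi$ of its expectation under that schedule. For a window starting at time $0$, this also holds with expectations taken over the initial weights.*

*Proof.* For a fixed schedule the coordinates are independent, so Hoeffding's inequality applies. Take a union bound over the $16^W=e^{o(N)}$ schedules. ∎

The actual process coincides with the run of its realized schedule. The lemma therefore applies to it, although that schedule depends on the inputs.

**Lemma B.3.** *Run one coordinate under a fixed schedule.*

1. *The uniform law is stationary for each weight. After $n\ge\ell^2$ moves from any start, a weight is within $Ce^{-cn/\ell^2}$ of uniform in total variation.*
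2. *Any two final weights have nonnegative covariance, from a fixed start or from the initial distribution.*
3. *Start from the initial distribution. Let $Z$ be a linear combination of the normalized weights after $t$ rounds. Suppose some machine initialized independently of the others has coefficient $\pm1$. Then $\mathbb EZ^2\ge\cos^{2t}(\pi/\ell)/25$.*

*Proof.* The clipped walk has a symmetric transition matrix. Its eigenfunctions are $\cos(k\pi(w/\ell+1/2))$, with eigenvalues $\cos(k\pi/\ell)$, for $0\le k<\ell$. The distance to uniform is thus at most $\sum_{k=1}^{\ell-1}|\cos(k\pi/\ell)|^n$, which gives part 1.

Each final weight is nondecreasing in the initial weights and in the independent signs $\zeta x$ of the rounds. Nondecreasing functions of independent variables have nonnegative covariance [13]. This gives part 2.

For part 3, let $\psi(w)=\sin(\pi w/\ell)$, an eigenfunction with eigenvalue $\cos(\pi/\ell)$. Under the uniform law, $\mathbb E\psi=0$, $\mathbb E\psi^2=1/2$, and $\mathbb E[\psi(w)w/\ell]\ge2\mathbb E(w/\ell)^2\ge1/7$. Let $w_0$ be the initial weight of the distinguished machine. Under a fixed schedule the other machines are independent of $w_0$, so $|\mathbb E[Z\psi(w_0)]|\ge\cos^t(\pi/\ell)/7$. Apply Cauchy–Schwarz. ∎

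**Proof of Lemma 5.1.** We may assume that $\delta$ is small. Let $W=C_0L^2$ for a large integer constant $C_0$. We bound the probability that $t$ is the first irregular time.

Suppose $t\le W$. Under every fixed schedule, the normalized weights have second moment $1/12-o(1)$ and nonnegative cross moments, by Lemma B.3. Lemma B.2 bounds the probability by $e^{-cN}$.

Suppose $t>W$. Each of the preceding $W$ rounds was full with conditional probability at least $p_0$. Apart from probability $e^{-p_0W/8}$, at least $p_0W/2$ of them were full. For large $C_0$, Lemma B.3 shows that the expected moments under any such schedule meet the conditions of $(\delta/2)$-regularity. By Lemma B.2, the probability is at most $e^{-p_0W/8}+e^{-cN}$.

Take $C_0>16M/p_0$ and sum over $t\le e^{ML^2}$. ∎

## C Fast Synchronization: Proof of Theorem 4.2(1)

### C.1 Dynamics of the Potential: Proof of Lemma 5.2

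In (2) we have $P,Q\ge1$ and $P+Q=\ell+1-n$. Thus $PQ\ge\ell-n$, and $V\ge\sum_{k\le n}k^2(\ell-k)\ge c\ell n^3$. Also $V\le C\ell^2n^2$. It follows that
$$
cD^{3/2}\le\mathcal V\le CD,\qquad\text{and}\qquad\mathcal V\ge\frac1{N\ell^4}\ \text{ unless }D=0.\tag{6}
$$
Consider one coordinate, with normalized weights $a,b$ and $d=|a-b|$. When the machines in $\omega\in\{AB,A,B\}$ move in direction $y=\pm1$, write the change of $V/\ell^4$ as $m^\omega+yk^\omega$.

**Lemma C.1.** *We have $\ell^2m^{AB}\le-d^2$ and*
$$
\ell^2m^{AB}=-d^2-\tfrac12d^3+O(d^2/L),
$$
$$
\ell^2(m^A+m^B)\le\tfrac12-a^2-b^2-\tfrac14d-\tfrac32d^2+\tfrac14d^3+O(d^2/L).
$$
*Moreover, $|k^{AB}|\le Cd^2/L$, $\ |m^A|,|m^B|\le C/L^2$, and $|k^A|,|k^B|\le C(d+1/L)/L$.*

*Proof.* First, formula (2) has the same value before and after clipping. If only the lower weight steps out of range, then $P=0$ and $V=\sum_{k<n}f(k)(\ell-k)$. Clipping replaces $(n,P)$ by $(n-1,1)$, with $Q=\ell-(n-1)$, which gives the same value. The upper boundary is symmetric. If both weights step out, they are equal and $V=0$. We may therefore ignore clipping.

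A joint move replaces $(P,Q)$ by $(P+y,Q-y)$, so it changes $V$ by $f(n)(y(Q-P)-1)$. Since $f(n)\ge n^2$ and $f(n)/\ell^2=d^2+d^3/2+O(d^2/L)$, the claims for $AB$ follow.

For $n\ge1$, the four single moves send $(n,P,Q)$ to $(n\mp1,P\pm1,Q)$ and $(n\mp1,P,Q\pm1)$. Substituting into (2) gives
$$
\ell^4(m^A+m^B)=\big(f(n+1)-2f(n)+f(n-1)\big)H-f(n)=(2+3d)H-f(n),
$$
where $H=PQ-(P+Q)/2$. For $n=0$, direct substitution gives $2H$, which agrees with the last expression. Next,
$$
\frac H{\ell^2}\le\frac{(P-\frac12)(Q-\frac12)}{\ell^2}=\frac12\Big(\frac12-a^2-b^2-d+d^2\Big)\le\frac{(1-d)^2}4 .
$$
Bound $2H$ using the expression in $a,b,d$, and bound $3dH$ using $(1-d)^2/4$. This gives the stated inequality.

Finally, $f(n)=O(n^2)$ has first differences $O(n+1)$ and second differences $O(1)$. Hence $V$ has first differences $O((n+1)\ell^2)$ and second differences $O(\ell^2)$ in each argument. These give the remaining bounds. ∎

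Let $q_i=\frac12\big(1-\prod_{j\ne i}(1-2\epsilon_j)\big)$, and define
$$
\alpha_i=\tfrac12(1-\epsilon_i)(1-q_i),\qquad\beta_i=\tfrac12\epsilon_iq_i .
$$
Without the error terms in (5), $\alpha_i$ is the probability that both partners move unit $i$. Likewise, $\beta_i$ is the probability that only $A$ does, and also that only $B$ does [8].

**Lemma C.2.** *Let $K\in\{2,3\}$, let $\epsilon_i\in[0,1/2]$ for all $i$, and put $\lambda_i=3-2\epsilon_i$. There is an absolute constant $c_1>0$ such that*
$$
\sum_i\beta_i(2-\lambda_is_i)\le(1-c_1)\sum_i\alpha_is_i .
$$

*Proof.* The case $K=2$ is the case $K=3$ with $\epsilon_3=0$. For one variable $\epsilon\in(0,1/2]$, put $z=\epsilon/(1-\epsilon)$ and $h=\frac12\min(1,s/z)$. Set $z=h=0$ at $\epsilon=0$.

We have $(\log s)''\le-2/\epsilon^2$ and $(-\log z)''\le1/\epsilon^2$. So $\log(s/z)$ is concave, and it vanishes at $1/3$ and $1/2$. Hence $h$ is nondecreasing, equals $s/(2z)$ on $(0,1/3]$, and equals $1/2$ on $[1/3,1/2]$. We claim that
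$$
z(2-\lambda s)\le(1-c_1)h.\tag{7}
$$
The ratio $z(2-\lambda s)/h$ is continuous and tends to $8/\pi^2<1$ at zero. It suffices to show that it is below $1$ on $(0,1/2]$.

On $[1/3,1/2)$ we have $s\ge z$, so $z(2-\lambda s)\le1/\lambda<1/2$. At $\epsilon=1/2$ the left side of (7) is zero. On $(0,1/3]$, the required inequality rearranges to
$$
4\epsilon^2/s<1-2\epsilon+7\epsilon^2-4\epsilon^3 .
$$
Since $s\ge\frac{\pi^2\epsilon^2}2\big(1-\frac{\pi^2\epsilon^2}{12}\big)$, the left side is at most $0.811+0.75\epsilon^2$. The right side equals
$$
\tfrac{91}{108}+(\epsilon-\tfrac16)^2(\tfrac{17}3-4\epsilon)\ge0.842+4(\epsilon-\tfrac16)^2 .
$$
The difference is at least $3.25\epsilon^2-\frac43\epsilon+0.142$, which has negative discriminant. This proves (7).

Let $\Pi=\frac12\prod_i(1-\epsilon_i)$. For $\{i,j,k\}=\{1,2,3\}$, we have $\alpha_i=\Pi(1+z_jz_k)\ge\Pi$ and $\beta_i=\Pi z_i(z_j+z_k)$. Both $h$ and $z$ are nondecreasing, so $h_iz_j+h_jz_i\le h_iz_i+h_jz_j$. Therefore
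$$
\sum_i\beta_i(2-\lambda_is_i)\le(1-c_1)\Pi\sum_ih_i(z_j+z_k)\le(1-c_1)\Pi\sum_i2h_iz_i\le(1-c_1)\sum_i\alpha_is_i .\qquad∎
$$

**Proof of Lemma 5.2.** We first bound the terms involving $k^\omega$. Let $Y$ be $\zeta$ times the indicator that unit $i$ makes a step of type $\omega$. It depends on $\mathbf x_i$ only through the two hidden signs of that unit. Flipping $x_{ij}$ can change these signs only if a normalized field has absolute value at most $1$. By (4),
$$
|\mathbb E[Yx_{ij}]|\le C/\sqrt N.
$$
A repulsive step also requires a disagreement in another unit. That event is independent of $\mathbf x_i$, so for repulsive steps the bound gains a factor $C(\sqrt D+\nu)$. By Lemma C.1, these terms contribute to $\ell^2\mathbb E[\Delta\mathcal V]$ at most
$$
\frac{CL}{\sqrt N}\Big(D+(\sqrt D+\nu)(\sqrt D+1/L)\Big)=o(D)+O(\nu\sqrt D+\nu^2).
$$

Next consider the terms involving $m^\omega$. By (5), an attractive step has probability $\alpha_i+O(\nu)$. Each type of repulsive step needs two disagreements, so it has probability $\beta_i+O(\nu\sqrt D+\nu^2)$. Also $\beta_i\le CD$. Lemma C.1 and regularity now give
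$$
\ell^2\mathbb E[\Delta\mathcal V]\le\sum_iJ_i+O(\delta_0D)+o(D)+O(\nu\sqrt D+\nu^2),
$$
where, with averages taken in unit $i$,
$$
J_i=-\alpha_i\Big(D_i+\tfrac12\mathrm{av}[d^3]\Big)+\beta_i\Big(\tfrac13-\tfrac14\mathrm{av}[d]-\tfrac32D_i+\tfrac14\mathrm{av}[d^3]\Big).
$$

Replace each $\epsilon_i$ by $\min(\epsilon_i,1/2)$ in $\alpha_i,\beta_i,s_i$. By (1), this changes them by $O(\delta_0)$, and only when $D\ge c$. The cost is $O(\delta_0D)$, and the lower bound on $D_i$ in (1) remains true.

Put $t_i=3-4\epsilon_i$. The inequality $d(1-t_id)^2\ge0$ gives $\mathrm{av}[d]\ge2t_iD_i-t_i^2\mathrm{av}[d^3]$. Moreover, $q_i\le1/2$ and
$$
\epsilon_i(1+t_i^2)-2(1-\epsilon_i)=2(2\epsilon_i-1)^3\le0,
$$
so $\beta_i(1+t_i^2)\le2\alpha_i$. After substituting the bound on $\mathrm{av}[d]$, the coefficient of $\mathrm{av}[d^3]$ is therefore nonpositive. This leaves
$$
J_i\le\beta_i/3-(\alpha_i+\lambda_i\beta_i)D_i .
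$$
Lemma C.2 and (1) yield $\sum_iJ_i\le-c_1\sum_i\alpha_iD_i+O(\delta_0D)$, where $\alpha_i\ge1/8$. Choose $\delta_0$ small, and bound $\nu\sqrt D$ by a small multiple of $D$ plus $C\nu^2$. This proves part 1.

For part 2, only attractive steps occur on $\mathcal N$. For each unit, $\mathcal N$ holds and the unit moves with probability at least $p_0$. This event depends only on hidden signs, so the same flipping argument applies. Hence $\ell^2\mathbb E[\Delta\mathcal V\,\mathbf 1_{\mathcal N}]\le-p_0D+O(LD/\sqrt N)$. ∎

### C.2 First Stage

Let $\rho$ be the first time that the state is not $\delta_0$-regular. Let $T_1=\lceil C_1L^2\log N\rceil$ for a large constant $C_1$. By Lemma 5.1, $\rho>2T_1$ with probability $1-o(1)$.

Put $v_t=\mathbb E[\mathcal V^{(t)}\mathbf 1_{t<\rho}]$ and $u_t=\mathbb E[D^{(t)}\mathbf 1_{t<\rho}]$. Lemma 5.2(1) and (6) give
$$
v_{t+1}\le v_t-cu_t/L^2+C\nu^2/L^2,\qquad v_t\le Cu_t .
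$$
Hence $v_t\le Ce^{-ct/L^2}+C\nu^2$, so $v_{T_1}\le C\nu^2$. Summing the recursion then gives $\sum_{T_1\le t<2T_1}u_t\le CT_1\nu^2$.

### C.3 Second Stage

In a regular state, a repulsive step has probability at most $C(D+\nu^2)$. The probability of one during $[T_1,2T_1)$ and before $\rho$ is thus at most
$$
CT_1\nu^2=O(L^2\log^3N/N)=o(1).
$$
A round without a repulsive step either satisfies $\mathcal N$ or changes neither partner. Starting at $T_1$, replace $\mathcal V$ by zero once a repulsive step or an irregular state occurs. By Lemma 5.2(2) and (6), the expectation of this process shrinks by a factor $1-c/L^2$ per round. By (6), it is nonzero at time $2T_1$ with probability at most $CN\ell^4e^{-cT_1/L^2}=o(1)$. Therefore $T_{\rm sync}\le2T_1$ with probability $1-o(1)$.

We also record that the partners become close sooner than this.

**Lemma C.3.** *Let $K\in\{2,3\}$ and $\theta_*>0$. There is $T_0=O(L^2)$ such that, with probability $1-o(1)$, the angle between $A$ and $B$ is at most $\theta_*$ in every unit at all times $t\ge T_0$.*

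*Proof.* Let $M_t$ be the martingale part of $\mathcal V^{(t)}$, stopped at $\rho$. Lemma C.1 gives $|\Delta\mathcal V|\le C/L^2+\sum_{i,\omega}|\mathrm{av}[x_ik^\omega]|$, whose conditional second moment is $O(L^{-4})$. By Doob's inequality, $\mathbb E\max_{t\le2T_1}M_t^2\le CT_1/L^4=O(1/L)$. For $t\le\min(\rho,2T_1)$, Lemma 5.2(1) and summation by parts give
$$
\mathcal V^{(t)}\le Ce^{-ct/L^2}+C\nu^2+2\max_{t'\le2T_1}|M_{t'}|.
$$
By (6) and (1), the claim holds up to time $2T_1$. After that time the partners coincide. ∎

### C.4 Matching Lower Bound

Let $T=\lfloor c_2L^2\log N\rfloor$, and fix a schedule of length $T$ for the first unit. By Lemma B.3(3), each coordinate independently has $a\ne b$ with probability at least $\mathbb E(a-b)^2\ge N^{-5c_2}/25$. A union bound over schedules gives
$$
\mathbb P(T_{\rm sync}\le T)\le16^T\exp(-N^{1-5c_2}/25).
$$
This tends to zero when $5c_2<\gamma/(2+\gamma)$, which completes the proof of Theorem 4.2(1). ∎

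## D Exponential Cases: Proof of Theorems 4.2(2) and 4.3

### D.1 Accumulated Discrepancy: Proof of Lemma 5.3

Let $\eta=10^{-3}$ and $R=\lfloor(1/2-\eta)\ell\rfloor$. Start an unclipped simple random walk uniformly on $\{-L,\dots,L\}$. Let $S_n$ be the probability that it stays in $[-R,R]$ at times $0,\dots,n$. The formula for the expected exit time gives
$$
\sum_{n\ge0}S_n=\frac1\ell\sum_{|w|\le R}\big((R+1)^2-w^2\big)\ge(\tfrac16-2\eta)\ell^2 .
$$
Since $S_n\le Ce^{-cn/\ell^2}$, there is an integer constant $U$ with $\sum_{n<U\ell^2}S_n\ge(\frac16-3\eta)\ell^2$. Set $r_0=\eta^3/(2U)$ and $k_*=\lfloor rU\ell^2\rfloor$.

For $C_*\ge U+1$, condition (3) provides at least $k_*$ marked rounds. Consider the $k$-th last one, where $k\le k_*$, and let $X\in\mathcal S$ be the machine that moves. By (3), at most $n_k=\lfloor k/r+\eta\ell^2\rfloor$ ordinary rounds follow it. Hence at least $(C_*-U-1)\ell^2$ full rounds precede it. By Lemma B.3(1), for large $C_*$ the weight of $X$ just before this round is within $\eta/U$ of uniform.

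Reveal the signs of all ordinary rounds first, and then the signs of the marked rounds in time order. Consider the Doob martingale of $Z$. The sign of our round affects only $X$. The corresponding increment therefore has absolute value
$$
\frac1{2\ell}\,\mathbb E[w^+-w^-\mid\text{signs already revealed}],
$$
where $w^\pm$ is the final weight of $X$ when this sign is set to $\pm1$. By monotonicity, $w^+\ge w^-$.

Let $\mathcal G_k$ be the event that the weight of $X$ before this round, plus every partial sum of its later ordinary steps, lies in $[-R,R]$. This event is determined by the signs already revealed, and $\mathbb P(\mathcal G_k)\ge S_{n_k}-\eta/U$.

By Kolmogorov's inequality, the partial sums of the later marked steps of $X$ stay within $\eta\ell-2$ with probability at least $1-2rU/\eta^2\ge1-\eta$. If this happens and $\mathcal G_k$ holds, neither version of the walk is clipped from this round on, so $w^+-w^-=2$. On $\mathcal G_k$, the increment thus has absolute value at least $(1-\eta)/\ell$.

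Martingale increments are orthogonal and $S_n$ is nonincreasing, so
$$
\mathbb EZ^2\ge\frac{(1-\eta)^2}{\ell^2}\sum_{k=1}^{k_*}\Big(S_{n_k}-\frac\eta U\Big)
\ge\frac{(1-\eta)^2r}{\ell^2}\Big(\int_{1/r+\eta\ell^2}^{U\ell^2}S_{\lfloor u\rfloor}\,du-\eta\ell^2\Big).
$$
For large $L$, this is at least $(1-\eta)^2(\frac16-6\eta)r\ge0.16\,r$. ∎

### D.2 A Barrier to Learning

We use the following choices.

| Case | $\mathcal M$ | $\mathcal S$ | Combinations $Z$ |
|---|---|---|---|
| Theorem 4.2(2) | $A,B$ | $A,B$ | $a-b$ |
| Theorem 4.3(2) | $A,E$ | $A,E$ | $e-a$ |
| Theorem 4.3(1) | $A,B,E$ | $E$ | $e-\mu a-\mu'b$, with $\mu,\mu'\in[0,2]$ |

Let $G_i$ be the minimum of $\mathrm{av}[Z^2]$ in unit $i$ over the listed combinations. For constants $g,\delta>0$, consider the following condition on a state.

> $(\star)$ If the state is $\delta$-regular and $\min_iG_i\ge g$, then every unit satisfies $\mathbb P(\text{marked})\ge6.5\,g\,\mathbb P(\text{ordinary})$ in the next round.

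**Proposition D.1.** *Let $T_0=O(L^2)$. Suppose that for every sufficiently small $g$ there is $\delta>0$ such that, with probability $1-o(1)$, condition $(\star)$ holds at all times $t\ge T_0$. Then there are $g,c>0$ such that, with probability $1-o(1)$, $\min_iG_i\ge g$ for all $t\le e^{cL^2}$.*

*Proof.* Let $W=\lceil2C_*\ell^2/p_0\rceil$. By Lemma B.3(3), we can choose $g\le r_0/6.5$ so small that $\mathbb EZ^2\ge2g$ under every schedule of length at most $T_0+W$ started at time $0$. We may also take $\delta$ small, since this only weakens $(\star)$.

Use Lemma B.2 with $\xi=g/1000$. The absolute coefficients of $Z$ sum to at most $5$, so the lemma controls every $\mathrm{av}[Z^2]$ to within $0.025g$. This proves the claim for $t\le T_0+W$.

Now let $t>T_0+W$. Consider the event that, throughout $[t-W,t)$, the state is regular, $\min_iG_i\ge g$, and $(\star)$ holds. Put $r=6.5g$. In each of these rounds, $\mathbf 1_{\rm marked}-r\mathbf 1_{\rm ordinary}$ has nonnegative conditional mean. Apply Azuma's inequality to each final segment, stopping the sum if one of the three conditions fails. It shows that our event occurs and (3) fails with probability at most
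$$
W\exp\Big(-\frac{(r\ell^2/1000)^2}{8W}\Big)\le e^{-cL^2}.
$$
Apart from probability $e^{-p_0W/8}$, the window also contains $C_*\ell^2$ full rounds. Lemmas 5.3 and B.2 then give $G_i\ge1.04g-0.025g>g$ at time $t$, apart from probability $e^{-cN}$.

Take a union bound over the units and over $t\le e^{c'L^2}$ for a smaller constant $c'$, and apply Lemma 5.1. ∎

### D.3 Verifying the Barrier Condition

In the first two cases, $G_i=D_i$, and we take $T_0=0$. Let $\epsilon_0=\sqrt{1.2g}$. Since $12/\pi^2>1.2$, (1) shows that $D_i\ge g$ implies $\epsilon_i\ge\epsilon_0$ when $\delta$ is small relative to $g$. An ordinary round requires $\prod_{j\ne i}\sigma_j^A=1$, so it has probability at most $0.51$. As $2.9\cdot1.2>6.5\cdot0.51$, it suffices to prove
$$
\mathbb P(\text{marked})\ge2.9\,\epsilon_0^2.\tag{8}
$$

**Mutual learning with $K\ge4$.** By (5), a round is marked with probability $\epsilon_iq_i+O(\nu)$. Since $|1-2\epsilon_j|\le1-2\epsilon_0$ for every $j$,
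$$
\epsilon_iq_i\ge\tfrac12\epsilon_0\big(1-(1-2\epsilon_0)^3\big)=(3-O(\epsilon_0))\epsilon_0^2 .
$$
This proves (8) for small $g$.

**The geometric listener.** Call unit $i$ *wrong* if $\sigma_i^E\ne\sigma_i^A$ before the correction, and put $u_i=|h_i^E|$. Every round is active. It is marked for unit $i$ exactly when the two signs differ after the correction.

If $K\ge3$, fix two other units $j,k$. The round is marked whenever $i$ is wrong and $\min(u_j,u_k)<u_i$, because $i$ is then not corrected.

If $K=2$, the round is marked when $i$ is wrong and $u_j<u_i$. It is also marked when $j$ is wrong and $u_i<u_j$, because an even number of signs differ after the correction. These two events are disjoint.

Given the other units, each of these events is a union of boundedly many rectangles in the two fields of any one unit. By Lemma B.1, we can replace the fields by Gaussian ones, one unit at a time. We can then equalize their variances and scale them to one. The total error is $O(\nu+\delta)$.

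Let $\varphi$ and $\bar\Phi$ be the standard normal density and tail. Given $u_i=u$, unit $i$ is wrong with probability $\bar\Phi(u\cot\pi\epsilon_i)\ge\bar\Phi(u\cot\pi\epsilon_0)$. For small $u$, we have $\mathbb P(u_j<u)\sim2\varphi(0)u$ and $\mathbb P(\min(u_j,u_k)<u)\sim4\varphi(0)u$. Substitute $u=v\tan\pi\epsilon_0$ and use dominated convergence. In both cases, as $\epsilon_0\to0$, the Gaussian probability is at least
$$
(1-o(1))\,8\varphi(0)^2(\pi\epsilon_0)^2\int_0^\infty v\,\bar\Phi(v)\,dv=(\pi-o(1))\,\epsilon_0^2 ,
$$
since the integral equals $1/4$. Choosing $g$ small, and then $\delta$ small, proves (8).

**The simple listener.** Set $\theta_*=p_0/10$ and take $T_0$ from Lemma C.3. It suffices to check $(\star)$ in states where the partners' angles are at most $\theta_*$.

Fix a unit, and let $\hat{\mathbf a},\hat{\mathbf b},\hat{\mathbf e}$ be the unit vectors along the weights. By the triangle inequality, there are $p,q,\chi\ge0$ such that their pairwise angles are
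$$
\theta_{AB}=p+q,\qquad\theta_{AE}=p+\chi,\qquad\theta_{BE}=q+\chi .
$$
Applying (5) to the three pairs gives
$$
\mathbb P(\sigma_i^A=\sigma_i^B\ne\sigma_i^E)=\frac{\theta_{AE}+\theta_{BE}-\theta_{AB}}{2\pi}+O(\nu)=\frac\chi\pi+O(\nu).
$$
Independently, with probability at least $p_0$, the partners agree on all other units and the product of those signs is $-1$. When both events occur, the round is active and only $E$ moves unit $i$. Hence $\mathbb P(\text{marked})\ge p_0\chi/\pi-O(\nu)$.

Let $\mathbf z=(\hat{\mathbf a}\sin q+\hat{\mathbf b}\sin p)/\sin(p+q)$, a unit vector on the arc between the partners. Then
$$
\langle\hat{\mathbf e},\mathbf z\rangle=\cos\chi-\frac{2\sin p\sin q}{\sin(p+q)}\sin\chi\ge1-\frac{\chi^2}2-\theta_*\chi .
$$
If $p=q=0$, the same bound holds with $\mathbf z=\hat{\mathbf a}$. By regularity, $\|\mathbf e\|\mathbf z=\mu\mathbf a+\mu'\mathbf b$ for some $\mu,\mu'\in[0,2]$, and $\mathrm{av}[e^2]\le1/11$. Thus $G_i\ge g$ implies
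$$
11g\le\|\hat{\mathbf e}-\mathbf z\|^2\le\chi^2+2\theta_*\chi .
$$
For small $g$, this forces $\chi\ge11g/(3\theta_*)$. Consequently $\mathbb P(\text{marked})\ge110g/(3\pi)-O(\nu)\ge6.5g$, which proves $(\star)$.

Proposition D.1 now gives all three exponential lower bounds. In each case, the relevant pair has $D_i\ge G_i\ge g$, so every $\epsilon_i$ lies in $[\epsilon_0,1-\epsilon_0]$. By (5), its outputs differ with probability $\frac12\big(1-\prod_i(1-2\epsilon_i)\big)+O(\nu)\ge\epsilon_0-o(1)$. This proves the claim on approximate learning.

### D.4 Matching Upper Bound

Consider the pair $(A,B)$, or the pair $(A,E)$ once the partners coincide. In Theorem 4.3(1), the partners coincide by time $2T_1$ with probability $1-o(1)$.

Start from any $\delta_0$-regular state. Let $\mathbb Q$ be the law of the process in which each round is conditioned on the event $\mathcal N$ of Lemma 5.2. Stop when the pair coincides or the state becomes irregular. Define $v_t,u_t$ as in Section C.2, using this law and this stopping time.

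Lemma 5.2(2) gives $v_{t+1}\le v_t-cu_t/L^2$, so $v_t\le Ce^{-ct/L^2}$. By (6), the process stops within $T_1$ rounds with $\mathbb Q$-probability $1-o(1)$, provided $C_1$ is large. Over the $m$-th block of $L^2$ rounds, the recursion also gives $\sum u_t\le CL^2e^{-cm}$. Cauchy–Schwarz within each block yields $\sum_t\sqrt{u_t}\le CL^2$. Moreover, $T_1\nu=o(L^2)$. By Markov's inequality, with $\mathbb Q$-probability at least $1/2$, the process stops within $T_1$ rounds and
$$
\sum_{t\text{ before stopping}}\big(\sqrt{D^{(t)}}+\nu\big)\le CL^2 .
$$

In a regular state, $\mathbb P(\mathcal N)\ge\max\{p_0,\,1-C(\sqrt D+\nu)\}$, so $-\log\mathbb P(\mathcal N)\le C(\sqrt D+\nu)$. Each of the paths above therefore has probability under the original law at least $e^{-CL^2}$ times its $\mathbb Q$-probability. Thus, from every regular state, the original process stops within $T_1$ rounds with probability at least $e^{-C_2L^2}$, for some constant $C_2\ge1$.

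After $\lceil e^{2C_2L^2}\rceil$ such attempts, it has stopped with probability $1-o(1)$. These attempts end before time $e^{3C_2L^2}$. Lemma 5.1 with $M=3C_2$ excludes an irregular state during this period, so the pair has coincided. This completes the proofs of Theorems 4.2(2) and 4.3. ∎
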